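\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\dist}{dist}

\title{Learning Nonlinear Prices at Optimal Rates\\ for Arbitrary Monotone Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of data, bandwidth or computing time posts one price for each quantity, and often knows nothing about her buyers except that they prefer more to less. How much data does she need to find a good price schedule? Existing guarantees grow polynomially with the number of quantities, menu entries or buyer types. We determine the optimal rates, up to logarithmic factors, for every finite partially ordered set of products and arbitrary monotone valuations. The sample complexity is $\widetilde\Theta(w/\eps^2)$, where $w$ is the width of the order. The minimax regret against adversarial buyers is $\widetilde\Theta(\min\{T,\sqrt{T\log A}\})$, where $A$ is the number of antichains. In particular, a full schedule for $N$ quantities of one good can be learned from $\widetilde O(1/\eps^2)$ samples whatever $N$ is, although empirical revenue maximization needs $\Omega(N)$ samples. For $d$ divisible goods and Lipschitz valuations, the minimax regret is $\widetilde\Theta(T^{1-1/(2d)})$. The main tool is a heavy-tailed random discount that makes revenue mixable among nearby schedules. It allows us to chain over schedules even though revenue is discontinuous in the prices.
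\end{abstract}

\tableofcontents

\section{Introduction}

Many goods are sold in amounts or grades. A cloud provider sells hours of computation, a carrier sells gigabytes, and a data vendor sells training examples. Such sellers rarely charge a constant price per unit. They post a \emph{tariff}, which lists a price for every amount, and each buyer picks the amount that suits him best \cite{Wil93}. The prices in a tariff interact. A tiny reduction at the low end can draw a buyer away from the most expensive product, and the seller then loses almost all of his payment.

There are two main ways to choose a tariff. Economic theory assumes that the distribution of buyers is known, and usually that buyers are ranked by a single parameter. The optimal tariff then has an explicit description \cite{MR78,MR84}. These assumptions are hard to defend when, for instance, the buyers of a data set have unrelated learning curves.

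The other way is to learn the tariff from past buyers. For a single price, $\Theta(1/\eps^2)$ samples are necessary and sufficient to come within $\eps$ of the optimal revenue (see \cite{HMR15}). The known bounds for tariffs are much larger. The pseudo-dimension analysis of \cite{BSV18} gives $\widetilde O(N/\eps^2)$ samples when $N$ amounts are on sale. Online algorithms have regret polynomial in the length of the menu \cite{BB23} or in the number of buyer types \cite{CHK24}. Rounding the prices avoids these factors, but the standard analysis then gives $O(\eps^{-4}\log N)$ samples and regret $O(T^{3/4}\log^{1/4}N)$; see Section~\ref{sec:tariffs}.

This leaves two basic questions. If buyers are only known to prefer more to less, is a whole tariff harder to learn than one price? And when products are only partially ordered, which feature of the order governs the difficulty? We answer both, up to logarithmic factors.

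\subsection{Our Contributions}

First, we find the minimax regret against adversarial buyers for every finite partial order. It is $\widetilde\Theta(\min\{T,\sqrt{T\log A}\})$, where $A$ is the number of antichains (Theorem~\ref{thm:online}). For $N$ amounts of one good, $A=N+1$. We assume no concavity, smoothness or single-crossing property, and no bound on the number of types. The key step is an inequality showing that a random discount with a Pareto-like tail repays the whole second-order loss of exponential weighting (Theorem~\ref{thm:mix}). The cost of this discount is nearly \emph{linear} in the distance between the tariffs being combined. Using it at every scale gives an entropy bound on the regret for any class of tariffs (Theorem~\ref{thm:rdc}).

Second, we show that the sample complexity is $\widetilde\Theta(w/\eps^2)$, where $w$ is the width of the order (Theorem~\ref{thm:samples}). The number of products does not enter, even through a logarithm. So a tariff for one good is essentially as easy to learn as a single price. Uniform convergence over all tariffs cannot give this result: every empirical revenue maximizer needs $\Omega(N)$ samples (Theorem~\ref{thm:erm}).

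Third, for $d$ divisible goods and monotone Lipschitz valuations, we show that the minimax regret is $\widetilde\Theta(T^{1-1/(2d)})$ and the sample complexity is $\widetilde\Theta(\eps^{-2d})$ (Theorem~\ref{thm:cube}). The lower bound shows that our entropy bound is tight at every integer entropy exponent.

All results are information-theoretic, and assume that the seller observes the valuations of past buyers. Section~\ref{sec:limits} discusses both points.

\subsection{Related Prior Work}

Chawla, Rezvan, Teng and Tzamos \cite{CRTT22} study the pricing of ordered products when the distribution is known. They give an approximation scheme for constant width and prove strong NP-hardness for width one. We show that width also governs the statistical problem. The closest learning results are the three mentioned above. Balcan, Sandholm and Vitercik \cite{BSV18} bound the pseudo-dimension of nonlinear pricing. Balcan and Beyhaghi \cite{BB23} learn bounded-length menus of two-part tariffs and of lotteries. Chen, Huh and Kandasamy \cite{CHK24} consider monotone valuations on a chain with $k$ buyer types, and obtain regret $\widetilde O(k\sqrt T)$ for stochastic arrivals and $\widetilde O(k^{3/2}\sqrt T)$ for adversarial ones. Their feedback is weaker than ours, because a type is revealed only after a purchase. Another line of work obtains polynomial sample complexity by assuming independent item values \cite{GW18,GHTZ21,TW25}. We assume no independence among a buyer's values.

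A fixed proportional discount is a classical device for making a menu robust. It turns an error $\delta$ in utilities into a revenue loss $O(\sqrt\delta)$. The argument is attributed to Nisan in \cite{BBHM05}; see also \cite{MP17}. Inequality~\eqref{eq:nudge} below is a form of it. What we add is a distribution of discounts for which revenue satisfies a mixability inequality of the kind introduced by Vovk \cite{Vov90}.

The tree of exponential-weighting learners over successively finer covers is due to Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz \cite{CGGG17}, who treat Lipschitz losses. Han, Zhou, Flores, Ordentlich and Weissman \cite{HZFOW20} extend it to the discontinuous rewards of first-price auctions, by giving each node a \emph{good expert} that is never much worse than its siblings. We use the same tree and the same principle of one-sided protection at each node. Their good-expert bound is too weak for tariffs, as Section~\ref{sec:tariffs} explains, and Theorem~\ref{thm:mix} takes its place. Chaining has also been used for bilateral trade against a smooth adversary \cite{DDFS26}. Our adversary is not smoothed.

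\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, taken coordinatewise for vectors. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ may depend on $d$. A tilde on $O$ or $\Theta$ hides powers of logarithms. In our sample bounds these involve only $w$ and $1/\eps$, and in our regret bounds only $T$. An $\eps$-cover of a function class $\cP$ is a subset of $\cP$ that comes within $\eps$ of every member in the supremum norm.

\subsection{Organization}

Section~\ref{sec:form} gives the model and the two main theorems. Section~\ref{sec:online} develops the online policy, and Section~\ref{sec:samples} turns it into a learner whose guarantee is free of the number of products. Section~\ref{sec:disc} treats divisible goods and discusses limitations. The appendices contain the cited tools and the proofs.

\section{Problem Formulation}\label{sec:form}

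Let $(\cX,\preceq)$ be a nonempty partially ordered set of $N$ products. A \emph{valuation} is a function $v:\cX\to[0,1]$ with $v(x)\le v(y)$ whenever $x\preceq y$. Let $\cV$ be the set of valuations. A \emph{tariff} is any function $p:\cX\to[0,1]$. The buyer may also take the null option $\bot$, for which $v(\bot)=p(\bot)=0$. He chooses one option $x\in\cX\cup\{\bot\}$ that maximizes $v(x)-p(x)$, and breaks ties in favor of the highest price. His payment is denoted by $r(p,v)$. Bundles are modeled as elements of $\cX$.

In the \emph{online} problem, at each time $t\in[T]$ the seller posts a possibly random tariff $p_t$, receives $r(p_t,v_t)$, and then observes $v_t$. This is the feedback of a direct mechanism, in which the buyer reports his valuation and receives his preferred option. The minimax regret is
\[
R_T=\inf_{\text{policies}}\ \sup_{v_1,\dots,v_T\in\cV}\left\{\sup_p\sum_{t=1}^T r(p,v_t)-\E\sum_{t=1}^T r(p_t,v_t)\right\}.
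\]
In the \emph{statistical} problem, the seller sees $n$ independent valuations from an unknown distribution $D$ on $\cV$ and returns one tariff $\widehat p$. With $\Rev(p)=\E_{v\sim D}\,r(p,v)$, the minimax error is
\[
\cE_n=\inf_{\text{learners}}\ \sup_D\Big\{\sup_p\Rev(p)-\E\Rev(\widehat p)\Big\}.
\]
Running an online policy on the sample and returning the tariff of a uniformly random round shows that
\begin{equation}\label{eq:otb}
\cE_n\le R_n/n.
\end{equation}

Two parameters of the order will matter. The \emph{width} $w$ is the largest size of an antichain, that is, of a set of pairwise incomparable products. The number of antichains, including the empty one, is $A$. This is also the number of \emph{up-sets}, the sets $Y$ such that $x\in Y$ and $x\preceq y$ imply $y\in Y$. For a chain, $w=1$ and $A=N+1$. In general, $2^w\le A\le(1+N/w)^w$.

\subsection{Main Results}

\begin{theorem}\label{thm:online}
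For every finite partial order and every $T\ge2$,
\[
c\min\big\{T,\sqrt{T\log A}\big\}\le R_T\le C\sqrt{T\log A}\,\log^{3/2}T .
\]
\end{theorem}

Thus an adversary can force a dependence on $N$ even for a chain, but only a logarithmic one. With independent samples this dependence disappears.

\begin{theorem}\label{thm:samples}
For every finite partial order and every $n\ge2$,
\[
c\min\Big\{1,\sqrt{\frac wn}\Big\}\le\cE_n\le C\sqrt{\frac wn}\,\log^2 n .
\]
\end{theorem}

Hence $\widetilde\Theta(w/\eps^2)$ samples are necessary and sufficient for a small expected error $\eps$. A high-probability guarantee follows in the usual way. By Markov's inequality, one run has error at most $2\eps$ with probability at least $1/2$. Selecting the best of $O(\log(1/\beta))$ independent runs on a fresh sample gives error $O(\eps)$ with probability $1-\beta$.

\section{A Hierarchy of Discounted Experts}\label{sec:online}

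We first study an abstract expert problem in which the learner can pay to improve every expert's reward. We then show that tariffs have this structure, and apply it at all scales.

\subsection{Prediction with Expert Advice under a Random Discount}

\begin{definition}
A \emph{curve} is a nondecreasing function $F:[0,\infty)\to[0,1]$. The distance between two curves is
\[
\dist(F,G)=\sup_{0\le a\le b<\infty}\Big|\int_a^b\big(F(s)-G(s)\big)\,ds\Big| .
\]
\end{definition}

Think of $F(0)$ as an expert's reward in one round. If the learner grants a discount $\rho$, the reward rises to $F(\rho)$ and the learner is charged $\min\{\rho,1\}$. Two close curves can have very different values at zero. However, monotonicity gives, for every $\rho>0$,
\begin{equation}\label{eq:nudge}
F(\rho)\ge\frac1\rho\int_0^\rho F\ge\frac1\rho\int_0^\rho G-\frac{\dist(F,G)}\rho\ge G(0)-\frac{\dist(F,G)}{\rho}.
\end{equation}

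Suppose that in every round the curves of $K$ experts are within $\delta$ of each other. By \eqref{eq:nudge}, any expert with the fixed discount $\sqrt\delta$ is always within $2\sqrt\delta$ of the best, net of the charge. It is therefore a good expert in the sense of \cite{HZFOW20}, whose regret bound then has leading term $(T\sqrt\delta\log K)^{1/2}$. We need $\delta$ in place of $\sqrt\delta$. The next example indicates why this is possible.

\begin{example}
Let $G\equiv1$ and $F(s)=1-g\,\one(s<\delta/g)$, so that $\dist(F,G)=\delta$. A discount of $\delta/g$ closes the gap $g$, so larger gaps are cheaper to close. Exponential weighting with rate $\eta$ has a second-order loss of about $\eta g^2$ on this pair. Granting the discount with probability $\eta g$ repays this loss at a cost of $\eta\delta$, whatever $g$ is. Since $g$ is unknown, we should choose $\Prob(\rho\ge s)\approx\eta\delta/s$ for all $s$ at once.
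\end{example}

The reciprocal of an exponential variable has this tail, and it gives an exact inequality.

\begin{theorem}\label{thm:mix}
Let $\eta,\delta>0$, and let $\rho=\eta\delta/\xi$, where $\xi$ is exponential with mean one. If $F_1,\dots,F_K$ are curves with pairwise distances at most $\delta$, then every probability vector $q$ satisfies
\begin{equation}\label{eq:mix}
\sum_{i=1}^K q_i\,\E F_i(\rho)\ \ge\ \frac1\eta\log\sum_{i=1}^K q_i\,e^{\eta F_i(0)}.
\end{equation}
Moreover, $\E\min\{\rho,1\}\le 1/T+\eta\delta\log T$ for every $T\ge1$.
\end{theorem}

Under exponential weights, the right side of \eqref{eq:mix} telescopes over time. The regret, including the charges, is then at most $(\log K)/\eta+1+T\eta\delta\log T$. For the best $\eta$ this is $1+2\sqrt{T\delta\log K\log T}$. There is no upper limit on $\eta$, which matters because our finest scales use very large learning rates.

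\subsection{Tariffs as Experts}\label{sec:tariffs}

We begin by restricting the benchmark. Put $\kappa(z,x)=\one(z\not\preceq x)$. Then $\kappa(x,x)=0$, $\kappa$ obeys the triangle inequality, and
\begin{equation}\label{eq:V}
\cV=\{v:\cX\to[0,1]\ :\ v(z)-v(x)\le\kappa(z,x)\text{ for all }z,x\}.
\end{equation}

\begin{lemma}\label{lem:envelope}
For a tariff $p$, let $\bar p(z)=\min_{x\in\cX}\{p(x)+\kappa(z,x)\}$. Then $\bar p\in\cV$, and $r(\bar p,v)\ge r(p,v)$ for all $v\in\cV$.
\end{lemma}

Here $\bar p(z)$ is the lowest price of a product at least as good as $z$. So it suffices to compete with the tariffs in $\cV$. Those with values in $2^{-j}\mathbb Z$ form a $2^{-j}$-cover $\cN_j$ of $\cV$. Each of them is determined by the up-sets $\{p\ge k2^{-j}\}$ for $k\in[2^j]$, and hence
\begin{equation}\label{eq:entropy}
\log|\cN_j|\le2^j\log A .
\end{equation}

Next we attach a curve to each tariff. For $\rho\in[0,1]$, the buyer's utility under the discounted tariff $(1-\rho)p$ is
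\[
u_{p,v}(\rho)=\max_{x\in\cX\cup\{\bot\}}\{v(x)-(1-\rho)p(x)\}.
\]
For $\rho<1$, let $P_{p,v}(\rho)=r((1-\rho)p,v)/(1-\rho)$ be the undiscounted price of the option he chooses. For $\rho\ge1$, set $P_{p,v}(\rho)=1$.

\begin{lemma}\label{lem:curve}
The function $P_{p,v}$ is a curve with $P_{p,v}(0)=r(p,v)$. For all $\rho\ge0$ and all tariffs $p,p'$,
\begin{gather}
r((1-\rho)_+p,v)\ge P_{p,v}(\rho)-\min\{\rho,1\},\label{eq:charge}\\
\dist(P_{p,v},P_{p',v})\le2\|u_{p,v}-u_{p',v}\|_\infty\le2\|p-p'\|_\infty.\label{eq:close}
\end{gather}
\end{lemma}

Together with \eqref{eq:nudge}, the lemma recovers the classical bound
\begin{equation}\label{eq:classical}
r((1-\rho)p',v)\ge r(p,v)-\rho-\frac2\rho\|u_{p,v}-u_{p',v}\|_\infty,\qquad0<\rho\le1 .
\end{equation}
Rounding prices to multiples of $\delta$ therefore costs $3\sqrt\delta$ per round. Exponential weighting over a single discounted cover has regret $O(T\sqrt\delta+\sqrt{T\log A/\delta})$, which is $O(T^{3/4}\log^{1/4}A)$ at best. Chaining with fixed discounts would replace the second term by $(T\log A/\sqrt\delta)^{1/2}$, and would still give only $T^{2/3}$. With Theorem~\ref{thm:mix}, the factor $\delta$ cancels the factor $1/\delta$ in the entropy, and each scale costs $\widetilde O(\sqrt{T\log A})$.

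\subsection{The RDC Policy}

We describe the policy for an arbitrary class $\cP$ of tariffs. Fix $J\ge1$. For $j\in[J]$, let $\cN_j$ be a $2^{-j}$-cover of $\cP$, and let $H_j>0$ satisfy $\log|\cN_j|\le H_j$. Let $\cN_0$ consist of any one member of $\cP$.

Build a tree whose nodes at level $j$ are the members of $\cN_j$. The parent of such a node is a nearest member of $\cN_{j-1}$. Remove the nodes of levels below $J$ that have no descendant at level $J$. Each leaf below a node of level $j-1$ is within $\sum_{i=j}^J2^{1-i}<2^{2-j}$ of that node. By \eqref{eq:close}, the curves of any two such leaves are within
\begin{equation}\label{eq:delta}
\delta_j=2^{4-j}
\end{equation}
of each other, for every buyer.

\begin{algorithm}[t]
\caption{Randomly Discounted Chaining (RDC)}\label{alg:rdc}
\textbf{Input:} horizon $T\ge2$, the tree, and the bounds $H_1,\dots,H_J$.\\
Set $\rho_0=2^{-J/2}$ and $\eta_j=\sqrt{H_j/(\delta_jT\log T)}$ for $j\in[J]$.\\
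\For{$t=1,\dots,T$}{
For each $j\in[J]$ and each node $a$ of level $j-1$, give its children $b$ the probabilities
\[q_t(b\mid a)\propto\exp\Big(\eta_j\sum_{\tau<t}F_{\tau,b}(0)\Big).\]
Walk from the root to a leaf $\ell_t$ according to $q_t$.\\
Draw independent standard exponentials $\xi_1,\dots,\xi_J$, and set $\rho_j=\eta_j\delta_j/\xi_j$.\\
Post $p_t=(1-\rho_0-\rho_1-\dots-\rho_J)_+\,\ell_t$ and observe $v_t$.\\
For each leaf $\ell$, define $F_{t,\ell}(s)=P_{\ell,v_t}(s+\rho_0)$.\\
For $j=J,\dots,1$ and each node $a$ of level $j-1$, define
\[F_{t,a}(s)=\sum_b q_t(b\mid a)\,\E_\xi\, F_{t,b}(s+\eta_j\delta_j/\xi).\]
}
\end{algorithm}

Algorithm~\ref{alg:rdc} samples a leaf by running exponential weighting at every node. It then adds one independent discount per level. The law of each discount depends only on the level. Siblings therefore receive the same total discount from the levels below them, and their curves stay within $\delta_j$ even when that discount is much larger than $\delta_j$.

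\begin{theorem}\label{thm:rdc}
For every sequence $v_1,\dots,v_T\in\cV$, the RDC policy satisfies
\[
\sup_{p\in\cP}\sum_{t=1}^T r(p,v_t)-\E\sum_{t=1}^T r(p_t,v_t)\le3T2^{-J/2}+J+8\sqrt{T\log T}\sum_{j=1}^J\sqrt{2^{-j}H_j}.
\]
\end{theorem}

Take $\cP=\cV$, $H_j=2^j\log A$ and $J=\lceil\log_2T\rceil$. By Lemma~\ref{lem:envelope} and \eqref{eq:entropy},
\[
R_T\le3\sqrt T+J+8J\sqrt{T\log T\log A}.
\]
Since $A\ge2$, this proves the upper bound in Theorem~\ref{thm:online}.

The weights $q_t$ are deterministic functions of past valuations, and the proof bounds the conditional expected revenue along every sequence. The guarantee therefore also holds when $v_t$ depends on earlier tariffs.

\section{Learning from Samples at Any Number of Products}\label{sec:samples}

By \eqref{eq:otb}, the RDC policy has statistical error $\widetilde O(\sqrt{(\log A)/n})$. This section replaces $\log A$ by $w$.

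\subsection{Failure of Empirical Revenue Maximization}

The obvious learner returns a tariff with the largest revenue on the sample. It overfits even when $w=1$.

\begin{theorem}\label{thm:erm}
Let $\cX$ be a chain of $N$ products, and let $3\le n\le(N-1)/2$. There is a distribution on $\cV$ for which every learner that returns a maximizer of the empirical revenue on $n$ samples has expected error at least $1/200$.
\end{theorem}

In the construction, the empirical maximizer collects tiny gains by lowering the prices of cheap products. Each reduction is harmless on the sample, but it draws an unseen buyer away from the top product.

\subsection{A Two-Stage Learner}

By Dilworth's theorem (Lemma~\ref{lem:dilworth}), we can partition $\cX$ into chains $\cX_1,\dots,\cX_w$. Suppose that we have $2n$ samples. The set $B(v)$ of \emph{breakpoints} of a valuation $v$ consists of the least elements of the nonempty sets
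\[
\{x\in\cX_i:v(x)\ge k/n\},\qquad i\in[w],\ k\in[n].
\]
The first stage collects the breakpoints of half of the sample, $S=B(v_1)\cup\dots\cup B(v_n)$. For $p\in\cV$, define
\[
p^S(x)=\max\{p(y):y\in S,\ y\preceq x\},
\]
where the maximum of the empty set is zero. Let $\cP_S=\{p^S:p\in\cV\}$. The second stage runs RDC with the class $\cP_S$ on the other half of the sample. It returns the tariff posted in a uniformly random round.

The tariff $p^S$ can be far from $p$ in the supremum norm. Nevertheless, the two tariffs give a fresh buyer nearly the same utility.

\begin{lemma}\label{lem:reduce}
Fix $p\in\cV$, and let $v\sim D$ be independent of $S$. Then
\[
\E\|u_{p^S,v}-u_{p,v}\|_\infty\le\frac{2w}{n}.
\]
\end{lemma}

The rate $w/n$ is what we need, because \eqref{eq:classical} takes a square root. Also, $S$ has at most $n^2$ elements in each chain, so the entropy of $\cP_S$ does not depend on $N$. Appendix~\ref{app:samples} combines these two facts.

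\section{Further Discussions}\label{sec:disc}

\subsection{Several Divisible Goods}

Now let $\cX=[0,1]^d$. For $d\ge2$ the coordinatewise order has infinite width, so some regularity is needed. We take $\cV$ to be the set of monotone functions from $\cX$ to $[0,1]$ that are $1$-Lipschitz in the $\ell_1$ norm. This is \eqref{eq:V} with $\kappa(z,x)=\|(z-x)_+\|_1$. Tariffs are lower semicontinuous, so that the buyer's choice exists. Lemmas~\ref{lem:envelope} and~\ref{lem:curve} and Theorem~\ref{thm:rdc} hold with the same proofs.

\begin{theorem}\label{thm:cube}
In this setting, for all $d\ge1$ and $T\ge2$,
\[
c_d\,T^{1-\frac1{2d}}\le T\cE_T\le R_T\le C_d\,T^{1-\frac1{2d}}(\log T)^{\alpha_d},
\]
where $\alpha_1=3/2$ and $\alpha_d=1/(2d)$ for $d\ge2$.
\end{theorem}

The exponent involves $2d$ for the following reason. With $n$ samples, prices can be resolved only to accuracy $\delta\approx n^{-1/d}$. In the lower bound, buyers are arranged on a ladder of $1/\sqrt\delta$ price levels. To keep them from stepping down, the seller must leave an extra utility of $\delta$ at each rung, which adds up to $\sqrt\delta$. If she does not, a constant fraction of them step down, and each such step also costs about $\sqrt\delta$.

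\subsection{Ties, Feedback and Computation}\label{sec:limits}

The RDC policy does not rely on favorable tie-breaking. Its total discount has a density, and the convex function $u_{p,v}$ is differentiable outside a countable set. So, almost surely, all of the buyer's best options have the same price.

The policy does use the valuation of a buyer who buys nothing. We do not determine the minimax regret when valuations are revealed only after a purchase, as in \cite{CHK24}. We also do not determine the exact logarithmic factors. Finally, the tree has exponential size. Some computational obstacle is to be expected, since optimal pricing of a chain is strongly NP-hard even when the distribution is known \cite{CRTT22}.

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Dilworth \cite{Dil50}]\label{lem:dilworth}
A finite partial order of width $w$ can be partitioned into $w$ chains.
\end{lemma}

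\begin{lemma}[Linial and Saks \cite{LS85}]\label{lem:central}
Every nonempty finite partial order has an element $x$ such that the fraction of up-sets containing $x$ lies between $1/6$ and $5/6$.
\end{lemma}

The original statement concerns order ideals, which are the complements of up-sets, and has the constant $(3-\log_25)/4>1/6$.

\begin{lemma}[Kolmogorov and Tikhomirov \cite{KT59}]\label{lem:KT}
For $0<\eps\le1$, any class of $1$-Lipschitz functions from $[0,1]^d$ to $[0,1]$ has an $\eps$-cover of size at most $\exp(C_d\eps^{-d})$.
\end{lemma}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:mix}}

Let $F^\star=\max_iF_i(0)$ and $g_i=F^\star-F_i(0)$. Monotonicity gives $F_i(\rho)\ge F^\star-g_i$. Applying \eqref{eq:nudge} with a curve that attains $F^\star$ gives $F_i(\rho)\ge F^\star-\delta/\rho=F^\star-\xi/\eta$. Hence
\[
F^\star-\E F_i(\rho)\le\E\min\{g_i,\xi/\eta\}=\int_0^{g_i}e^{-\eta s}\,ds=\frac{1-e^{-\eta g_i}}\eta .
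\]
Put $z=\sum_iq_ie^{-\eta g_i}$. Averaging over $i$ and using $z-1\ge\log z$, we get
\[
\sum_iq_i\E F_i(\rho)\ge F^\star+\frac{z-1}\eta\ge F^\star+\frac{\log z}\eta=\frac1\eta\log\sum_iq_ie^{\eta F_i(0)}.
\]
For the second claim, $\Prob(\rho>s)=\Prob(\xi<\eta\delta/s)\le\eta\delta/s$. Therefore
\[
\E\min\{\rho,1\}=\int_0^1\Prob(\rho>s)\,ds\le\frac1T+\int_{1/T}^1\frac{\eta\delta}s\,ds=\frac1T+\eta\delta\log T .
\]

\subsection{Proof of Lemma~\ref{lem:envelope}}

Clearly $0\le\bar p\le p$. The triangle inequality gives $\bar p(z)\le\kappa(z,y)+\bar p(y)$, so $\bar p\in\cV$. If $x$ attains the minimum defining $\bar p(z)$, then \eqref{eq:V} gives
\[
v(z)-\bar p(z)=v(z)-\kappa(z,x)-p(x)\le v(x)-p(x).
\]
So the best utility under $\bar p$ is no larger than under $p$. Since $\bar p\le p$, the option chosen under $p$ is still optimal under $\bar p$ and has the same price. The tie-breaking rule gives $r(\bar p,v)\ge r(p,v)$.

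\subsection{Proof of Lemma~\ref{lem:curve}}

The function $u_{p,v}$ is a maximum of affine functions of $\rho$ with slopes $p(x)\in[0,1]$. It is thus convex and Lipschitz on $[0,1]$. For $\rho<1$, the number $P_{p,v}(\rho)$ is the slope of an affine function attaining the maximum, so it is a subgradient. It follows that $P_{p,v}$ is nondecreasing, and that
\[
\int_a^bP_{p,v}(s)\,ds=u_{p,v}(b)-u_{p,v}(a),\qquad0\le a\le b\le1 .
\]
The curves of $p$ and $p'$ agree on $[1,\infty)$, so this identity gives the first inequality in \eqref{eq:close}. The second holds because the utility of each option changes by at most $\|p-p'\|_\infty$.

For $\rho<1$, the left side of \eqref{eq:charge} equals $(1-\rho)P_{p,v}(\rho)\ge P_{p,v}(\rho)-\rho$. For $\rho\ge1$, both sides are zero.

\subsection{Proof of Theorem~\ref{thm:rdc}}

\paragraph{Siblings have close curves.}
For a node $b$ of level $j$, let $\mu_{t,b}$ be the law of the leaf reached by walking down from $b$ according to $q_t$. Unfolding the recursion in Algorithm~\ref{alg:rdc} gives
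\begin{equation}\label{eq:unfold}
F_{t,b}(s)=\E\,P_{\ell,v_t}(s+Z_j),\qquad \ell\sim\mu_{t,b},\quad Z_j=\rho_0+\rho_{j+1}+\dots+\rho_J,
\end{equation}
where $\ell$ and $Z_j$ are independent. In particular, $F_{t,b}$ is a curve.

Let $b'$ be a sibling of $b$, and draw $\ell'\sim\mu_{t,b'}$ independently. The law of $Z_j$ is the same for both nodes, so
\[
F_{t,b}(s)-F_{t,b'}(s)=\E\big[P_{\ell,v_t}(s+Z_j)-P_{\ell',v_t}(s+Z_j)\big].
\]
By \eqref{eq:delta}, the integral of the bracket over any interval of $s$ is at most $\delta_j$ in absolute value. Fubini's theorem gives $\dist(F_{t,b},F_{t,b'})\le\delta_j$.

\paragraph{Each node competes with its children.}
Fix a node $a$ of level $j-1$. Let $W_t=\sum_b\exp(\eta_j\sum_{\tau\le t}F_{\tau,b}(0))$, where $b$ ranges over its children. Theorem~\ref{thm:mix} gives
\[
F_{t,a}(0)\ge\frac1{\eta_j}\log\sum_bq_t(b\mid a)\,e^{\eta_jF_{t,b}(0)}=\frac1{\eta_j}\log\frac{W_t}{W_{t-1}}.
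\]
Since $\log W_0\le H_j$, every child $b$ satisfies
\begin{equation}\label{eq:node}
\sum_{t=1}^TF_{t,a}(0)\ge\sum_{t=1}^TF_{t,b}(0)-\frac{H_j}{\eta_j}.
\end{equation}

\paragraph{Summing along a path.}
Fix $p\in\cP$ and a leaf $\ell$ with $\|p-\ell\|_\infty\le2^{-J}$. By \eqref{eq:nudge} and \eqref{eq:close},
\[
F_{t,\ell}(0)=P_{\ell,v_t}(\rho_0)\ge r(p,v_t)-2\cdot2^{-J/2}.
\]
At the root, use \eqref{eq:unfold}, \eqref{eq:charge}, the subadditivity of $\min\{\cdot,1\}$ and the second claim of Theorem~\ref{thm:mix}. They give
\[
\E\,r(p_t,v_t)\ge F_{t,\mathrm{root}}(0)-2^{-J/2}-\sum_{j=1}^J\Big(\frac1T+\eta_j\delta_j\log T\Big).
\]
Sum these two bounds over $t$, and apply \eqref{eq:node} along the path from the root to $\ell$. The regret against $p$ is at most
\[
3T2^{-J/2}+J+\sum_{j=1}^J\Big(\frac{H_j}{\eta_j}+T\eta_j\delta_j\log T\Big).
\]
By the choice of $\eta_j$, the $j$th summand equals $2\sqrt{\delta_jH_jT\log T}=8\sqrt{2^{-j}H_jT\log T}$.

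\subsection{Proof of Lemma~\ref{lem:reduce}}

Since $p$ is monotone, $p^S\le p$, and so $u_{p^S,v}\ge u_{p,v}$. The tariff $p^S$ is also monotone. Let $\Gamma=\max_{x\in B(v)}(p(x)-p^S(x))$, with $\Gamma=0$ if $B(v)$ is empty. We first show that
\begin{equation}\label{eq:gamma}
u_{p^S,v}(\rho)\le u_{p,v}(\rho)+\Gamma+1/n,\qquad\rho\in[0,1].
\end{equation}
Take $x\in\cX_i$, and put $k=\lfloor nv(x)\rfloor$. If $k=0$, the utility of $x$ is below $1/n$, while $u_{p,v}\ge0$. Otherwise there is a breakpoint $y\preceq x$ with $v(y)\ge k/n>v(x)-1/n$. Then
\[
v(x)-(1-\rho)p^S(x)\le v(y)-(1-\rho)p^S(y)+\frac1n\le v(y)-(1-\rho)p(y)+\Gamma+\frac1n .
\]
This proves \eqref{eq:gamma}.

We bound $\E\Gamma$ by a leave-one-out argument, in the manner of \cite{HLW94}. Writing each difference $p(x)-p^S(x)$ as the length of an interval gives
\[
\Gamma\le\sum_{i=1}^w\int_0^1\one\big(\exists x\in B(v)\cap\cX_i:\ p^S(x)<\tau\le p(x)\big)\,d\tau .
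\]
Fix $i$ and $\tau$, and write $v_0=v$. For $0\le s\le n$, let $y_s$ be the least element of $B(v_s)\cap\cX_i\cap\{p\ge\tau\}$. If this set is empty, let $y_s$ be an extra element placed above the chain. The variables $y_0,\dots,y_n$ are independent and identically distributed.

Suppose that some $x$ satisfies the condition in the indicator. Then $y_0\preceq x$. No $y_s$ with $s\ge1$ satisfies $y_s\preceq x$, since that would give $p^S(x)\ge p(y_s)\ge\tau$. So $y_0$ is the strict minimum of $y_0,\dots,y_n$. By symmetry, this has probability at most $1/(n+1)$. Hence $\E\Gamma\le w/(n+1)$, and \eqref{eq:gamma} completes the proof.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:samples}}\label{app:samples}

After adjusting $C$, it suffices to treat $2n$ samples with $n\ge\max\{w,2\}$.

Rounding down to $2^{-j}\mathbb Z$ commutes with the map $p\mapsto p^S$. So the members of $\cP_S$ with values in $2^{-j}\mathbb Z$ form a $2^{-j}$-cover of $\cP_S$. Each of them is determined by its restriction to $S$, and hence by $2^j$ up-sets of $S$. The number of up-sets of $S$ is at most $\prod_i(|S\cap\cX_i|+1)\le(n^2+1)^w$.

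We may therefore apply Theorem~\ref{thm:rdc} with $T=n$, $J=\lceil\log_2n\rceil$ and $H_j=2^jw\log(n^2+1)$. Each posted tariff is independent of the buyer who faces it, so the returned tariff satisfies
\[
\E[\Rev(\widehat p)\mid S]\ge\sup_{p'\in\cP_S}\Rev(p')-C\sqrt{w/n}\,\log^2n .
\]
Fix $p\in\cV$, and let $\rho=\sqrt{w/n}$. The tariff $(1-\rho)p^S=((1-\rho)p)^S$ belongs to $\cP_S$. By \eqref{eq:classical} and Lemma~\ref{lem:reduce},
\[
\E\Rev((1-\rho)p^S)\ge\Rev(p)-\rho-\frac{4w}{\rho n}=\Rev(p)-5\sqrt{w/n}.
\]
Combine the two displays, take the supremum over $p\in\cV$, and apply Lemma~\ref{lem:envelope}.

\subsection{Proof of the Lower Bounds in Theorems~\ref{thm:online} and~\ref{thm:samples}}

Both proofs use the valuations $v_{x,s}(y)=s\,\one(x\preceq y)$ with $s\in\{1/2,1\}$. For every tariff $p$,
\begin{equation}\label{eq:single}
r(p,v_{x,s})=\bar p(x)\,\one(\bar p(x)\le s).
\end{equation}
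For an up-set $Y$, let $p_Y=(1+\one_Y)/2$. This tariff is monotone, so $\bar p_Y=p_Y$.

\paragraph{Adversarial buyers.}
We use the block construction of \cite{BPS09}. First we show that one can ask $\lceil\log_6A\rceil$ adaptive questions of the form ``is $x\in Y$?'' so that every sequence of answers is consistent with some up-set $Y$.

After some answers, delete every element that lies at or above an element declared inside $Y$. Also delete every element that lies at or below an element declared outside. Restriction to the remaining elements is a bijection from the consistent up-sets to the up-sets of the remaining order. If more than one consistent up-set is left, the remaining order is nonempty. Lemma~\ref{lem:central} then supplies a question for which either answer keeps at least a sixth of them. After $i<\log_6A$ answers, at least $A6^{-i}>1$ up-sets are left, so another question can be asked.

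Let $k=\min\{T,\lceil\log_6A\rceil\}$ and $b=\lfloor T/k\rfloor\ge T/(2k)$. Form $k$ blocks of $b$ rounds, and use the zero valuation in any remaining rounds. In block $i$, let $x_i$ be the current question. Send the buyers $v_{x_i,s_t}$ with $s_t=(3+\sigma_t)/4$, where the $\sigma_t$ are independent uniform signs. Let $\Sigma_i$ be the sum of the signs in the block, and answer ``yes'' exactly when $\Sigma_i>0$. The resulting sequence does not depend on the seller's actions.

By \eqref{eq:single}, the seller earns at most $1/2$ in expectation in each round of a block. In such a round $p_Y$ earns $(1+\sigma_t\one(x_i\in Y))/2$. Taking $Y$ consistent with all the answers, the expected regret is at least
\[
\frac12\sum_{i=1}^k\E(\Sigma_i)_+=\frac k4\,\E|\Sigma_1|\ge\frac k4\sqrt{\frac b3}\ge\frac{\sqrt{kT}}{10}.
\]
Here we used H\"older's inequality in the form $\E|\Sigma_1|\ge(\E\Sigma_1^2)^{3/2}/(\E\Sigma_1^4)^{1/2}$, together with $\E\Sigma_1^4\le3b^2$.

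\paragraph{Independent samples.}
Let $x_1,\dots,x_w$ be an antichain, and put $\gamma=\frac18\min\{1,\sqrt{w/n}\}$. For $\sigma\in\{-1,1\}^w$, let $D_\sigma$ be the law of $v_{x_i,s}$, where $i$ is uniform on $[w]$ and $\Prob(s=1\mid i)=1/2+\gamma\sigma_i$.

Let $Y$ be the up-set generated by $\{x_i:\sigma_i=1\}$. It contains no other $x_i$. So, conditionally on each $i$, the tariff $p_Y$ earns $\max\{1/2,1/2+\gamma\sigma_i\}$.

Given any tariff $p$, put $\widehat\sigma_i=1$ if $\bar p(x_i)>1/2$, and $\widehat\sigma_i=-1$ otherwise. By \eqref{eq:single}, its conditional revenue is at most $1/2+\gamma\sigma_i$ in the first case and at most $1/2$ in the second. Its error is therefore at least $\frac\gamma w\sum_i\one(\widehat\sigma_i\ne\sigma_i)$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is at most
\[
\frac nw\cdot\frac{4\gamma^2}{1/4-\gamma^2}\le\frac12 .
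\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, each sign is thus estimated wrongly with probability at least $1/4$. Hence $\cE_n\ge\gamma/4$.

\subsection{Proof of Theorem~\ref{thm:erm}}

Identify $\cX$ with $[N]$. Let $\gamma=1/(100n)$ and $a_i=3i\gamma$ for $i\in[n]$. Define the low and high buyers of index $i$ by
\[
v_i^{\rm lo}(x)=a_i\one(x\ge2i-1)+\gamma\one(x\ge2i),\qquad
v_i^{\rm hi}(x)=\begin{cases}(a_i+2\gamma)\one(x\ge2i),&x<N,\\1,&x=N.\end{cases}
\]
Under $D$ the index is uniform, and independently the buyer is high with probability $3/4$. Call $v(N)-r(p,v)\ge0$ the \emph{loss} of $p$ on $v$.

Consider the reference tariff with $p(2i-1)=a_i$, $p(2i)=a_i+2\gamma$, and $p(x)=1$ for $x>2n$. It has loss $0$ on high buyers and loss $\gamma$ on low buyers. Its expected loss is $\gamma/4\le1/1200$.

Let $\widehat p$ be an empirical maximizer. By Lemma~\ref{lem:envelope}, replacing it by its monotone version keeps it an empirical maximizer and does not reduce its true revenue. So we may assume that $\widehat p$ is monotone. We make two observations.

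First, if high buyers are a strict majority of the sample, then $\widehat p(N)>1-\gamma$. Otherwise each high buyer has loss at least $\gamma$, and the reference tariff is strictly better on the sample.

Second, call $i$ \emph{pure} if the sample contains $v_i^{\rm lo}$ but not $v_i^{\rm hi}$. We claim that $\widehat p(2i)\le a_i+\gamma$ for pure $i$. Suppose not, and reset the prices of $2i-1$ and $2i$ to $a_i+\gamma$. The payment of $v_i^{\rm lo}$ rises from at most $a_i$ to $a_i+\gamma$. A buyer of index $i'\ne i$ now has negative utility for both products. His payment can fall only if he previously bought one of them at a positive price, which requires $i'<i$. In that case product $2i-2$ has the same value for him. By monotonicity and the optimality of his choice, it also had the same price, so his payment is unchanged. The empirical revenue has strictly increased, which is a contradiction.

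Suppose that high buyers are a strict majority and $i$ is pure. Then $v_i^{\rm hi}$ has utility at least $\gamma$ from product $2i$ and less than $\gamma$ from product $N$. He pays at most $a_n+2\gamma<1/2$, so his loss exceeds $1/2$.

Fix $i$. With probability $\frac14(1-1/n)^{n-1}\ge1/(4e)$, exactly one sample has index $i$ and that sample is low. Given this event, high buyers are a strict majority with probability at least $\frac9{16}\cdot\frac12$. Indeed, it suffices that the first two other samples are high and that at least half of the rest are high. The expected loss of $\widehat p$ is therefore at least
\[
\frac34\cdot\frac12\cdot\frac1{4e}\cdot\frac9{32}>0.009 .
\]
Subtracting the expected loss of the reference tariff leaves more than $1/200$.

\subsection{Proof of Theorem~\ref{thm:cube}}

\subsubsection{Proof of the Upper Bound}

By Lemmas~\ref{lem:envelope} and~\ref{lem:KT}, we may apply Theorem~\ref{thm:rdc} with $\cP=\cV$ and $H_j=C_d2^{jd}$. This gives
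\[
R_T\le3T2^{-J/2}+J+C_d\sqrt{T\log T}\sum_{j=1}^J2^{j(d-1)/2}.
\]
Choose $J=\lceil\log_2T\rceil$ when $d=1$, and $J=\lceil d^{-1}\log_2(T/\log T)\rceil$ when $d\ge2$. The middle inequality of the theorem is \eqref{eq:otb}.

\subsubsection{Proof of the Lower Bound}

We show that $\cE_n\ge n^{-1/(2d)}/(2880d)$.

\paragraph{Hidden prices.}
Let $k$ be the smallest positive multiple of $8$ with $k^{2d}\ge48n$. Then $k\le15n^{1/(2d)}$. Put
\[
h=\frac1{k(k+1)},\qquad\delta=\frac h{2d},\qquad\Delta=k\delta,\qquad\cZ=\{h,2h,\dots,1\}^d .
\]
Draw independent uniform bits $\sigma_z\in\{0,1\}$ for $z\in\cZ$. Define $\pi_0(z)=\|z\|_1/(2d)$ and $\pi(z)=\pi_0(z)+\delta\sigma_z\in[0,1]$. For distinct $y,z\in\cZ$,
\begin{equation}\label{eq:consistent}
\pi(y)-\pi(z)\le\kappa(y,z).
\end{equation}
Indeed, if $\kappa(y,z)=0$, then $\pi_0(y)\le\pi_0(z)-\delta$. Otherwise $\kappa(y,z)\ge h$, and the left side is at most $(\kappa(y,z)+h)/(2d)$.

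\paragraph{The buyers.}
Partition $\cZ$ into \emph{ladders} $(z_0,\dots,z_k)$, where $z_0$ has first coordinate at most $kh$ and $z_i=z_0+ikh\,e_1$. Along a ladder, $\pi_0$ rises by $\Delta$ at each step.

There is one buyer for each ladder and each $i\in[k]$. His valuation is
\[
v(x)=\max\Big\{0,\ \max_{0\le j\le i}\big(b_j-\kappa(z_j,x)\big)\Big\},\qquad
b_j=\begin{cases}\pi_0(z_j),&j\le i-2,\\\pi(z_j),&j\in\{i-1,i\}.\end{cases}
\]
It belongs to $\cV$ by the triangle inequality, and it depends on only two of the bits. Note that $0\le b_j\le b_i-(\Delta-\delta)$ for $j<i$, and that $\max v=v(z_i)=b_i$. There are $M=k^2h^{1-d}\ge48n$ buyers. Let $D$ be uniform over them.

The tariff $p^\star(x)=\max\{0,\max_{z\in\cZ}(\pi(z)-\kappa(z,x))\}$ is pointwise at least every one of these valuations. By \eqref{eq:consistent}, it equals $\pi$ on $\cZ$. So it collects the full value $b_i$ from every buyer. The error of any tariff $p$ is therefore the average of the losses $b_i-r(p,v)$.

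\paragraph{The loss on one ladder.}
Fix a tariff $p$ and a ladder. Put
\[
g_j=\pi_0(z_j)-\bar p(z_j),\qquad G_j=\max\{0,g_0,\dots,g_j\}.
\]
These numbers depend only on $p$ and the ladder. By the definition of $\bar p$, the utility of buyer $i$ is
\[
u=\max\Big\{0,\ \max_{0\le j\le i}\big(b_j-\bar p(z_j)\big)\Big\}\ge G_i .
\]
He pays at most $b_i-u$, so his loss is at least $G_i$.

Call $i\in[k]$ \emph{safe} if $g_i\ge\max\{G_{i-1},g_{i-1}+\delta\}$. Suppose that $i$ is unsafe and $(\sigma_{z_{i-1}},\sigma_{z_i})=(1,0)$. Then
\[
b_i-\bar p(z_i)=g_i<\max\{G_{i-1},g_{i-1}+\delta\}\le u .
\]
If the buyer takes a product $x$, it follows that $b_i-\kappa(z_i,x)-p(x)<v(x)-p(x)$. So the maximum defining $v(x)$ is not attained at $j=i$, and $v(x)\le b_i-(\Delta-\delta)$. Whether he takes a product or the null option, his loss is at least $\Delta-\delta$.

Let $\Lambda=(\Delta-\delta)/4$. We claim that
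\begin{equation}\label{eq:ladder}
\sum_{i=1}^k\max\{G_i,\ \Lambda\one(i\text{ unsafe})\}\ge\frac{k\Lambda}8 .
\end{equation}
This is clear if more than $k/8$ indices are unsafe. Otherwise, at least $k/4$ of the indices $i\in\{2,\dots,k/2+1\}$ have both $i-1$ and $i$ safe. For each of them,
\[
G_i\ge g_i\ge g_{i-1}+\delta=G_{i-1}+\delta .
\]
The sequence $(G_i)$ is nonnegative and nondecreasing, so $G_i\ge k\delta/4=\Delta/4$ for all $i>k/2$. The sum in \eqref{eq:ladder} is then at least $k\Delta/8$, which proves the claim.

\paragraph{Averaging.}
For each sample, reveal to the learner the ladder, the index and the two bits of the buyer. These determine his valuation. Condition on this information and on the learner's randomness. The output $p$ is then fixed, and the unrevealed bits remain independent and uniform.

Call a buyer \emph{touched} if one of his two bits was revealed. At most $3n\le M/16$ buyers are touched. An untouched buyer has bits $(1,0)$ with probability $1/4$, so his conditional expected loss is at least his summand in \eqref{eq:ladder}. A touched buyer has loss at least $G_i$, which is at least his summand minus $\Lambda$. Averaging over all buyers, the expected error is at least
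\[
\frac\Lambda8-\frac\Lambda{16}=\frac{k-1}{128\,d\,k(k+1)}\ge\frac1{192\,d\,k}\ge\frac{n^{-1/(2d)}}{2880\,d}.
\]
Some fixed choice of the bits gives at least this expected error, which completes the proof.

\end{document}
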